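# Types of uniqueness of a full rank component matrix in constrained three-way factor decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

PARALIND and CONFAC are versions of the Candecomp/Parafac decomposition in which the loading vectors obey prescribed linear dependencies. The known uniqueness conditions identify a component matrix up to permutation and scaling, or up to the spans of groups of its columns. We ask which other indeterminacies are possible. Let the first component matrix $A$ have $R_1$ columns, and suppose the fitted array has mode-1 rank $R_1$. The *type* of the solution is the set of matrices $S$ such that $AS$ is part of a solution with the same fitted array. For $R_1\ge3$, we show that the types are exactly the semialgebraic sets of nonsingular matrices that contain the identity and are invariant under nonzero scalar multiples. If also the mode-2 rank equals the number of columns of the second component matrix, they are exactly the constructible sets with these properties. All these types occur in CONFAC, for suitably large arrays and specially chosen component matrices. For $R_1=2$, we show that the PARALIND types are exactly the sets containing the identity that are described, using "and" and "or", by coincidences of eigenvalues of two pencils.

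**Keywords:** PARALIND, CONFAC, Parafac, tensor decomposition, uniqueness, semialgebraic set, matrix pencil.

**AMS subject classifications:** 15A69, 15A22, 14P10, 62H25

## 1 Introduction

The Candecomp/Parafac (CP) decomposition of Carroll and Chang [6] and Harshman [15] writes an $I\times J\times K$ array as a sum of outer products. Under the condition of Kruskal [17], its terms are unique. This condition often fails when the loading vectors are linearly dependent. Bro et al. [4] proposed to build the dependencies into the model. Their PARALIND model is

$$\underline X=\sum_{r=1}^R (A\psi_r)\circ(B\phi_r)\circ(C\omega_r)+\underline E, \tag{1.1}$$

where the component matrices $A$, $B$, $C$ have $R_1$, $R_2$, $R_3$ columns. The vectors $\psi_r,\phi_r,\omega_r$ are the columns of fixed constraint matrices $\Psi,\Phi,\Omega$ of full row rank. When these columns are unit vectors, with repetitions allowed, we have the CONFAC model of de Almeida, Favier and Mota [2]. Both are Tucker3 models with the fixed core $\underline G=\sum_r\psi_r\circ\phi_r\circ\omega_r$; see Favier and de Almeida [12] for an overview. All models in this paper are real.

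Stegeman and de Almeida [23] study uniqueness in (1.1) for one component matrix at a time. They give conditions for *essential* uniqueness, where $A$ is identified up to column permutation and scaling. They also give conditions for *partial* uniqueness, where groups of columns are identified up to their spans. Stegeman and Lam [24] improve these conditions. For one component matrix of CP, see Guo et al. [14] and Domanov and De Lathauwer [10].

At the end of [23], a model is exhibited whose alternatives follow a triangular pattern that fits neither notion. Other irregular cases appear in Ten Berge [25] and Ten Berge and Smilde [26]. This suggests a question that, to our knowledge, has not been posed: *which sets can be the set of alternatives for $A$?*

In this paper, we answer this question when the fitted array has mode-1 rank $R_1$, so that every alternative has the form $AS$. For $R_1\ge3$, the matrices $S$ can form any set defined by polynomial equations and inequalities, provided that it consists of nonsingular matrices, contains the identity, and is invariant under nonzero scalar multiples. If the fitted array also has mode-2 rank $R_2$, then exactly the sets defined with $=$ and $\ne$ remain. For $R_1=2$ the possibilities are far fewer, and we determine them as well.

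The closest earlier results are universality theorems. Shitov [21] encodes the solvability of polynomial systems in tensor rank. In [22], he realizes bounded semialgebraic sets, up to rational equivalence, as spaces of nonnegative matrix factorizations. Reineke [19] and Ringel [20] realize projective varieties, up to isomorphism, as quiver Grassmannians. In these results, the number of unknowns grows with the set to be represented. Here the size of $S$ is fixed in advance, and may be $3\times3$. The prescribed set is obtained as an equality of sets of matrices, and it need not be closed. Bryant and Groves [5] prescribe a set of matrices exactly, as the action of the automorphisms of a nilpotent Lie algebra on its generators, but such a set is necessarily a group.

The paper is organized as follows. Section 2 defines types and gives necessary conditions. Section 3 treats $R_1\ge3$, and Section 4 contains examples. Section 5 treats $R_1=2$. Section 6 discusses the results. Two longer proofs are in the Appendix.

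## 2 The type of a PARALIND solution

Let $n=R_1$. We call the sum in (1.1) the *fitted array*, and consider the conditions

- **(U1)** the fitted array has mode-1 rank $R_1$;
- **(U2)** the fitted array has mode-2 rank $R_2$.

These are the hypotheses of parts (i) and (ii) of [23, Proposition 3.3]. Under (U1), the columns of $A$ are a basis of the span of the mode-1 vectors. Hence, every alternative for $A$ equals $AS$ for a unique $S\in GL_n(\mathbb R)$.

**Definition 2.1** *Let $(A,B,C)$ be a PARALIND solution satisfying (U1). Its type is the set $\Sigma$ of all $S\in GL_n(\mathbb R)$ for which some $(AS,\bar B,\bar C)$, with the same constraint matrices, has the same fitted array.* □

Thus $A$ is essentially unique when $\Sigma$ consists of rescaled permutation matrices. If the analogue of (U1) holds in all three modes, then $\Sigma$ is a group, by [23, equation (4.2)]. We do not make that assumption.

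The type is unchanged when $A$ is replaced by $I_n$, and we do so from now on. Put $G(x)=\Phi\,\mathrm{diag}(\Psi^Tx)\,\Omega^T$ and $X(x)=B\,G(x)\,C^T$ for $x\in\mathbb R^n$. Then $S\in\Sigma$ if and only if

$$X(x)=\bar B\,G(S^Tx)\,\bar C^T\quad\text{for some }\bar B,\bar C\text{ and all }x. \tag{2.1}$$

Let $E=\mathbb R^n$. Let $\mathcal G\subseteq E\otimes\mathbb R^{R_2}$ and $\mathcal X\subseteq E\otimes\mathbb R^J$ be the spans of the frontal slices of the core and of the fitted array. Eliminating $\bar C$, we obtain

$$g^{-1}\in\Sigma\iff (g\otimes1)\mathcal X\subseteq(1\otimes\bar B)\mathcal G\ \text{ for some }\bar B. \tag{2.2}$$

A set is *semialgebraic* if it is defined by a Boolean combination of finitely many real polynomial equations and inequalities. It is *constructible* if a Boolean combination of equations suffices. A *cone* is a set that is invariant under all nonzero real scalar multiples. We use two classical facts. Projections of semialgebraic sets are semialgebraic (Tarski–Seidenberg [3]), and projections of complex constructible sets are constructible (Chevalley [16]). Both preserve rationality of the coefficients.

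**Lemma 2.2** *Under (U1), the type is a semialgebraic cone containing $I_n$. If also (U2) holds, it is constructible.*

**Proof.** The first statement follows from (2.1). Under (U2), we have $\bar B=BT$ with $T$ nonsingular, and we may take $B=I$. Then (2.2) asks for a nonsingular $h$ with $(g\otimes h)\mathcal X\subseteq\mathcal G$. For fixed real $g$, this is a real linear system in $h$. The determinant vanishes on all its real solutions if and only if it vanishes on all its complex solutions. So we may allow complex $h$, and Chevalley's theorem applies. □

The next lemma turns subspaces into CONFAC solutions.

**Lemma 2.3** *Let $\mathcal G\subseteq E\otimes\mathbb R^{R_2}$ have a rational basis. Suppose $(1\otimes b)v$ has positive entries for some $v\in\mathcal G$ and some linear form $b$. Then, after a change of basis in $\mathbb R^{R_2}$, the space $\mathcal G$ is spanned by the frontal slices of a CONFAC core. For any $B$, every nonzero subspace $\mathcal X\subseteq(1\otimes B)\mathcal G$ is obtained from a suitable $C$.*

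**Proof.** Choose a rational basis of $\mathcal G$ with all members close to $v$, and a rational basis of linear forms with all members close to $b$. The resulting core has positive rational entries, which become integers $g_{ipq}$ after scaling. Repeat the triplet $(a_i,b_p,c_q)$ exactly $g_{ipq}$ times. The rows of $C$ are chosen to express a basis of $\mathcal X$ in terms of the slices. □

## 3 Types for three or more columns

Our main result is that, for $n\ge3$, Lemma 2.2 lists all restrictions.

**Theorem 3.1** *Let $R_1=n\ge3$ and $\Sigma\subseteq GL_n(\mathbb R)$.*

*(a) The set $\Sigma$ is the type of a PARALIND solution satisfying (U1) if and only if it is a semialgebraic cone containing $I_n$.*

*(b) The set $\Sigma$ is the type of a PARALIND solution satisfying (U1) and (U2) if and only if it is a constructible cone containing $I_n$.*

*In both cases, the solution can be taken to be a CONFAC solution. In (a), the matrix $B$ can be taken to have rank $R_2-1$.*

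By (b), the rank $R_2-1$ cannot be raised while keeping $\mathcal X$ of full mode-2 rank. The proof has three steps. In Section 3.1, we construct slices that admit every $S$ but leave little freedom in $\bar B$. In Section 3.2, we describe $\Sigma$ by a linear system. In Section 3.3, we add slices that impose this system.

### 3.1 A rigid space of slices

Let $y_1,\dots,y_n$ be the standard basis of $E$. Let $P_d$ be the space of forms of degree $d$ in $y_1,\dots,y_n$, so that $P_1=E$. For a vector space $U$, an element $w\in P_d\otimes U$ is a $U$-valued form, with value $w(x)$ at $x\in\mathbb C^n$. We write

$$\mu:E\otimes P_d\otimes U\to P_{d+1}\otimes U$$

for multiplication, whatever $U$ is. Clearly, $\ker\mu$ contains no nonzero tensor $a\otimes w$. We need the following extension.

**Lemma 3.2** *Let $w_1,w_2\in P_d\otimes U$. Suppose the pairs $(a_1,a_2)\in E^2$ with $a_1\otimes w_1+a_2\otimes w_2\in\ker\mu$ form a space of dimension at least two. Then all these tensors are zero.*

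**Proof.** If $w_1,w_2$ are linearly dependent, each such tensor has the form $a\otimes w$, and hence is zero. Suppose they are independent. For the same reason, $a_1$ and $a_2$ are independent in any nonzero pair. A second pair satisfies $a_1a_2'=a_2a_1'$, because $w_1\neq0$. By unique factorization, it is a multiple of the first pair. This contradicts the hypothesis. □

By a *module* we mean a rational representation of $GL_n$ defined over $\mathbb Q$. For standard facts on highest weights, see [13]. Let $Q_r$ be the span of the tensor powers $\xi^{\otimes r}$ of the traceless rank-1 matrices $\xi$, with $GL_n$ acting by conjugation. It is irreducible with highest weight $(r,0,\dots,0,-r)$, and it is self-dual. In particular, $Q_1$ is the space of traceless matrices.

We call a subspace of $E\otimes W$ *full* if it is not contained in $E\otimes W'$ for any proper subspace $W'$ of $W$.

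**Lemma 3.3** *Let $n\ge3$ and $N\ge1$. There exist a module $W=P_d\otimes U$ and a submodule $V_0\oplus Q$ of $\ker\mu\subseteq E\otimes W$, with $Q\cong Q_1\oplus\dots\oplus Q_N$, such that the following holds for every nonzero finite-dimensional real vector space $M$.*

*(i) The subspace $V_0\otimes M$ of $E\otimes(W\otimes M)$ is full.*

*(ii) Let $h\in\mathrm{End}(W\otimes M)$ and $w_0\in W\otimes M$ satisfy*

$$(1\otimes h)(V_0\otimes M)\subseteq (V_0\oplus Q)\otimes M+E\otimes w_0 .$$

*Then $h=1_W\otimes k+w_0\varphi$ for some $k\in\mathrm{End}(M)$ and some linear form $\varphi$.*

**Proof.** See Appendix. □

Write $W_M=W\otimes M$. For $v\in E\otimes W\otimes M$, let $(g,k)v$ denote the result of applying $g\in GL_n(\mathbb R)$ to the module $E\otimes W$ and $k$ to $M$. Given subspaces $L'\subseteq L\subseteq Q\otimes M$, put

$$V'=(V_0\otimes M)\oplus L',\qquad V=(V_0\otimes M)\oplus L .$$

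**Proposition 3.4** *(a) Let $\mathcal G=V$, $\mathcal X=V'$ and $B=I$. Then (2.2) holds for $g$ if and only if*

$$(g,k)L'\subseteq L \tag{3.1}$$

*for some nonsingular $k$.*

*(b) Let $\delta_1,\delta_2:V\to E$ be linear maps that vanish on $V_0\otimes M$. For a row vector $b=(b_1,b_2)$, put $\delta_b=b_1\delta_1+b_2\delta_2$. Suppose $\delta_{b^0}(L')=E$. Let*

$$\mathcal G=\{(v,\delta_1v,\delta_2v):v\in V\}\subseteq E\otimes(W_M\oplus\mathbb R^2),$$

$$\mathcal X=\{(v,\delta_{b^0}v):v\in V'\}\subseteq E\otimes(W_M\oplus\mathbb R),$$

*and $B=\mathrm{diag}(I,b^0)$. Then (2.2) holds for $g$ if and only if some nonsingular $k$ and some $b$ satisfy (3.1) and*

$$\delta_b\big((g,k)l\big)=g\,\delta_{b^0}(l)\quad\text{for all }l\in L'. \tag{3.2}$$

**Proof.** We start with (b). The action of $g$ on $W$ can be absorbed into $\bar B$. Hence, (2.2) is equivalent to $\mathcal X_g\subseteq(1\otimes\bar B)\mathcal G$ for some $\bar B$, where

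$$\mathcal X_g=\{((g,1)v,\ g\,\delta_{b^0}v):v\in V'\}.$$

If (3.1) and (3.2) hold, we take $\bar B=\mathrm{diag}(1_W\otimes k^{-1},b)$.

Conversely, let $\bar B$ be given. The space $\mathcal X_g$ contains $(V_0\otimes M)\oplus0$ and an element with nonzero last component, so it is full. Therefore, $\bar B$ is surjective. Its kernel is spanned by one vector $\omega$, whose $W_M$-component we call $w_0$. Let $\sigma$ be a right inverse of $\bar B$, and let $h$ be the block of $\sigma$ that maps $W_M$ to $W_M$.

For $v\in V_0\otimes M$, some $c\in\mathcal G$ is mapped to $(v,0)$ by $1\otimes\bar B$. We have $c=(1\otimes\sigma)(v,0)+a\otimes\omega$ for some $a\in E$. Its first component gives

$$(1\otimes h)v+a\otimes w_0\in V. \tag{3.3}$$

Lemma 3.3(ii) yields $h=1_W\otimes k+w_0\varphi$. Extend $\varphi$ by zero and replace $\sigma$ by $\sigma-\omega\varphi$. We may then assume $h=1_W\otimes k$. Now (3.3) gives $a\otimes w_0\in\ker\mu$, so $a\otimes w_0=0$. The first component of $c$ is thus $(1,k)v\in V_0\otimes M$, and its other components vanish.

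Since $V_0\otimes M$ is full, it follows that $\bar B((1_W\otimes k)w,0)=(w,0)$ for all $w\in W_M$. Hence, $k$ is nonsingular and

$$\bar B=\begin{bmatrix}1_W\otimes k^{-1}&w_1&w_2\\0&b_1&b_2\end{bmatrix}$$

for some $w_1,w_2\in W_M$ and some $b$. For each $l\in L'$, there is now a $v\in V$ with

$$(1,k^{-1})v+\delta_1v\otimes w_1+\delta_2v\otimes w_2=(g,1)l,\qquad \delta_bv=g\,\delta_{b^0}(l).$$

The first equation puts $\delta_1v\otimes w_1+\delta_2v\otimes w_2$ in $\ker\mu$. By the second, the pairs $(\delta_1v,\delta_2v)$ span a space of dimension at least $n$ as $l$ varies. Lemma 3.2 shows that these tensors vanish. So $v=(g,k)l$, which gives (3.1) and (3.2).

In (a), we absorb the action of $g$ in the same way. Fullness makes the square matrix $\bar B$ nonsingular. Lemma 3.3(ii) with $w_0=0$ then gives $\bar B^{-1}=1_W\otimes k$, and (3.1) follows. The converse is as in (b). □

### 3.2 Describing a cone by a linear system

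The idea that one extra real variable can express any number of inequalities is due to Motzkin [18]. We prove the version that we need.

**Lemma 3.5** *Let $Y$ be a cone of nonzero real vectors that is semialgebraic with rational coefficients. There are rational polynomials $p_j(z,s)$ and $q_j(z,s)$, $j=1,\dots,m$, homogeneous in $z$ of a common even degree $D\ge2$, such that a vector $z\ne0$ lies in $Y$ if and only if for some $s\in\mathbb R$*

$$p_j(z,s)=0\ \text{ or }\ q_j(z,s)\ne0,\qquad j=1,\dots,m. \tag{3.4}$$

*If $Y$ is constructible with rational coefficients, the polynomials can be taken independent of $s$.*

**Proof.** Membership in $Y$ depends only on $zz^T/\|z\|^2$. By Tarski–Seidenberg, $Y$ is a finite union of sets $\{f_0=0,\ f_1>0,\dots,f_l>0\}$, where the $f_i$ are rational polynomials in the entries of this matrix.

Where $f_1\cdots f_l\ne0$, put $h_0=0$ and

$$h_i=5(f_i+1/f_i)(1+h_{i-1}^2).$$

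Then $h_i$ has the sign of $f_i$, and $|h_i|\ge20|h_{i-1}|$. In a sum $\sum\pm\sqrt{h_i}$, the largest imaginary term, if there is one, exceeds the other imaginary terms together. Hence,

$$\prod_{\text{signs}}\Big(s-\sum_{i=1}^l\pm\sqrt{h_i}\Big)$$

has a real root $s$ if and only if $f_1,\dots,f_l$ are all positive. This product is a polynomial in $s,h_1,\dots,h_l$ with integer coefficients. After clearing denominators, $z\in Y$ means that some $s$ satisfies a Boolean combination of equations that are homogeneous in $z$.

For constructible $Y$, replace each equation by the vanishing of all its homogeneous parts. This does not change $Y$, because membership of $z$ can be tested at a generic multiple of $z$.

Finally, write the Boolean combination as a conjunction of disjunctions. In each disjunction, let $p_j$ be the product of the squares of the polynomials that are required to vanish. Let $q_j$ be the sum of the squares of those required not to vanish. Use powers of $\|z\|^2$ to equalize all degrees. □

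Let $\Sigma\subseteq GL_n(\mathbb R)$ be a semialgebraic cone containing $I_n$. The cone $\{g:g^{-1}\in\Sigma\}$ is defined by a formula $F(g,\theta)$ with rational coefficients, where $\theta\in\mathbb R^t$ collects the real constants. If $\Sigma$ is constructible, we take $F$ to be a Boolean combination of equations that are homogeneous in $g$.

We record $g$ and $\theta$ in one vector. Let $e_3,\dots,e_{n+t+3}$ be the vectors

$$y_1,\ \dots,\ y_n,\quad y_1+\dots+y_n,\quad y_1+\theta_1y_2,\ \dots,\ y_1+\theta_ty_2 .$$

Choose a nonzero rational vector $e_r'$ orthogonal to $e_r$, taking $e_r'=y_3$ for the last $t$ vectors. Put

$$z(g,\theta)=\sum_r\big(g\,e_re_r'^{\,T}g^{-1}\big)^{\otimes r}\ \in\ Q':=Q_3\oplus\dots\oplus Q_{n+t+3}.$$

Even over $\mathbb C$, the line through $z(g,\theta)$ determines the lines through all $ge_r$. The first $n+1$ of these determine $g$ up to a scalar. The remaining ones then determine $\theta$.

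Let $Y$ be the set of nonzero multiples of the vectors $z(g',\theta')$ for which $F(g',\theta')$ holds. In the semialgebraic case, we form this set over $\mathbb R$. In the constructible case, we form it over $\mathbb C$ and take its real points. Then $Y$ is semialgebraic or constructible, respectively, with rational coefficients. By the previous paragraph,

$$g^{-1}\in\Sigma\iff z(g,\theta)\in Y .$$

Apply Lemma 3.5 to $Y$, and let $D'$ be the largest degree in $s$ that occurs. We linearize (3.4) by a Veronese embedding, as in Reineke [19]. Introduce unknowns $u_{j,i,\alpha}$ for $0\le j\le m$, $0\le i\le D'$, and all multi-indices $\alpha$ with $|\alpha|=D$. Let $M_1$ be the space of these vectors $u$. For a polynomial $f(z,s)$, let $f[u_j]$ be the linear form obtained by replacing each monomial $s^iz^\alpha$ by $u_{j,i,\alpha}$. Consider the following system, where $1_a$ is a unit multi-index, $|\beta|=D-1$, and all indices run through their ranges:

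$$z_a\,u_{j,i,\beta+1_c}=z_c\,u_{j,i,\beta+1_a},\qquad z_a\big(p_j[u_0]-q_j[u_j]\big)=0\quad(j\ge1), \tag{3.5}$$

$$u_{j,i+1,\alpha}=s\,u_{j,i,\alpha}\quad(i<D'), \tag{3.6}$$

$$\nu(u):=\|z\|^D[u_0]\ne0 . \tag{3.7}$$

Note that $\nu$ is a fixed linear form in $u$. For $z\ne0$, the first equations in (3.5), together with (3.6), say that $u_{j,i,\alpha}=c_js^iz^\alpha$ for some scalars $c_j$. Then (3.7) says that $c_0\ne0$. The remaining equations say that $c_0\,p_j(z,s)=c_j\,q_j(z,s)$. These can be solved for the $c_j$ precisely when (3.4) holds. We conclude that

$$g^{-1}\in\Sigma\iff\text{(3.5)–(3.7) have a solution }(u,s)\text{ for }z=z(g,\theta). \tag{3.8}$$

In the constructible case, $D'=0$ and (3.6) is absent.

### 3.3 Proof of Theorem 3.1

Necessity is Lemma 2.2. For sufficiency, let $M=E_0\oplus M_1$, where $E_0$ is a copy of $\mathbb R^n$. Extend all linear forms on $M_1$ by zero on $E_0$.

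The equations (3.5) are linear in $z\otimes u$. They define a rational subspace $L_*\subseteq Q'\otimes M$. Choose $N$ so large that the dimension of

$$Q''=Q_{n+t+4}\oplus\dots\oplus Q_N$$

is at least the number of equations in (3.6). We can then write (3.6) as $\lambda_1(u)=s\lambda_2(u)$, with rational linear maps $\lambda_1,\lambda_2$ from $M$ to the dual space of $Q''$.

Take $W$, $V_0$ and $Q$ from Lemma 3.3. Since $I_n\in\Sigma$, the system has a solution $(u^0,s^0)$, with $u^0\in M_1$, for $z^0=z(I_n,\theta)$. Define

$$L'=(Q_1\otimes E_0)\oplus(Q_2\otimes\ker\nu)\oplus\mathbb R(z^0\otimes u^0)\oplus(Q''\otimes u^0),$$

$$L=(Q_1\otimes E_0)\oplus(Q_2\otimes\ker\nu)\oplus L_*\oplus(Q''\otimes M).$$

Then $L'\subseteq L$. For nonsingular $k$ and $u=ku^0$, condition (3.1) says that

$$kE_0=E_0,\qquad k(\ker\nu)=\ker\nu,\qquad z(g,\theta)\otimes u\in L_* . \tag{3.9}$$

Since $\nu(u^0)\neq0$, these conditions imply (3.5) and (3.7). Conversely, let $u\in M_1$ satisfy (3.5) and (3.7). Define $k$ by

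$$k=g\ \text{ on }E_0,\qquad k=1\ \text{ on }M_1\cap\ker\nu,\qquad ku^0=u. \tag{3.10}$$

This $k$ is nonsingular and satisfies (3.9). In the constructible case, (3.8) and Proposition 3.4(a) therefore give exactly the set $\Sigma$.

In the semialgebraic case, define

$$\delta_1(\xi\otimes e)=\xi e,\qquad\delta_2(\xi\otimes e)=0\qquad\text{on }Q_1\otimes E_0,$$

$$\delta_i(q\otimes u)=\langle\lambda_i(u),q\rangle\,y_1\qquad\text{on }Q''\otimes M,\quad i=1,2 .$$

Let both maps vanish on the other summands of $V$, and put $b^0=(1,-s^0)$. Then $\delta_{b^0}(L')=E$. Given (3.1), condition (3.2) reduces to

$$b_1\,g\xi g^{-1}ke=g\xi e\quad(\xi\in Q_1,\ e\in E_0),\qquad b_1\lambda_1(u)+b_2\lambda_2(u)=0 . \tag{3.11}$$

The first equation forces $b_1\ne0$. The second is then (3.6) with $s=-b_2/b_1$. Conversely, a solution $(u,s)$ of (3.5)–(3.7) satisfies (3.11) with $k$ as in (3.10) and $b=(1,-s)$. Hence, (3.8) and Proposition 3.4(b) give exactly the set $\Sigma$. Here $B$ has rank $R_2-1$.

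It remains to obtain a CONFAC solution. In both cases, $\mathcal G$ has a rational basis, and $\mathcal G$ and $\mathcal X$ contain $V_0\otimes M$. Since $V_0$ is a nonzero module, every vector of $E$ equals $(1\otimes b)v$ for some $v\in V_0\otimes M$ and some linear form $b$. This gives both the hypothesis of Lemma 2.3 and condition (U1). In the constructible case, (U2) holds because $\mathcal X$ is full and $B=I$. This completes the proof. □

The space $\mathcal G$ depends on the formula $F$, but not on $\theta$. Hence, a single CONFAC model realizes all types in a family described by one formula. Only $B$ and $C$ vary.

## 4 Examples

First, we give three consequences of Theorem 3.1 for $n\ge3$.

1. Let $S_0$ be nonsingular and not a multiple of $I_n$. Under (U1) and (U2), the alternatives can be exactly the nonzero multiples of $A$ and $AS_0$.
2. Under the same conditions, the alternatives can be all bases of the column space of $A$, except the multiples of $AS_0$.
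3. For any $0<\varepsilon<1$, under (U1), the type can consist of the nonzero multiples of the matrices with $\|S-I_n\|<\varepsilon$. Then $A$ is identified up to a prescribed tolerance and no better, although the model has no sign constraints.

The third behavior is impossible under (U2). Indeed, a constructible set either lies in a hypersurface or contains the complement of one.

Next, we show that inequalities already occur in a small model. Let $R_1=3$ and $R_2=R_3=4$, and consider the CONFAC decomposition

$$\sum_{r=1}^3(a_r\circ b_r\circ c_r+a_r\circ b_4\circ c_4).$$

Take $A=I_3$ and the $3\times2\times2$ array with horizontal slices

$$X_1=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad X_2=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad X_3=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Let $g=S^{-1}$ and $\bar X_r=\sum_ig_{ri}X_i$. The array has a decomposition with first component matrix $S$ if and only if some matrix $Z=\bar b_4\bar c_4^T$ satisfies $\det Z=0$ and $\det(\bar X_r-Z)=0$ for $r=1,2,3$.

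Write $Z$ as $\sum_i\zeta_iX_i$ plus a skew-symmetric matrix with off-diagonal entries $\pm\tau$. With $\Gamma=\mathrm{diag}(1,-1,-1)$, we have $\det Z=\zeta^T\Gamma\zeta+\tau^2$. Let $\gamma$ be the diagonal of $g\Gamma g^T$. The four equations become $2g\Gamma\zeta=\gamma$ and $\tau^2=-\zeta^T\Gamma\zeta$. Hence,

$$\Sigma=\{S:(S\gamma)^T\Gamma(S\gamma)\le0\},$$

and this set contains $I_3$. In particular, the columns of $A$ may be rescaled by $s_1,s_2,s_3$ if and only if $s_1^{-2}\le s_2^{-2}+s_3^{-2}$.

Finally, the argument of Lemma 2.3 bears on the conjecture in [23, Section 2] that a generic $2\times2\times2$ core of rank 3 has no CONFAC form. The conjecture is false. The CONFAC core with slices

$$\begin{bmatrix}1&1\\1&0\end{bmatrix},\qquad\begin{bmatrix}0&1\\1&1\end{bmatrix}$$

has $\det G(x)=-(x_1^2+x_1x_2+x_2^2)$, which has no nontrivial real zero. It therefore lies in the generic rank-3 orbit of De Silva and Lim [7].

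## 5 Types for two columns

For $R_1=2$, the matrices $G(x)$ and $X(x)$ are pencils. We call an irreducible real binary form, taken up to a scalar, a *prime*. A prime represents a real eigenvalue or a pair of complex conjugate eigenvalues. For primes $p$ and $q$, let

$$H(p,q)=\{S\in GL_2(\mathbb R):q(S^Tx)\text{ is a scalar multiple of }p(x)\}.$$

**Theorem 5.1** *Let $R_1=2$. For $\Sigma\subseteq GL_2(\mathbb R)$, the following are equivalent.*

*(a) The set $\Sigma$ is the type of a PARALIND solution satisfying (U1).*

*(b) The set $\Sigma$ is the type of a PARALIND solution satisfying (U1) and (U2).*

*(c) We have $I_2\in\Sigma$, and $\Sigma$ is a finite intersection of finite unions of sets $H(p,q)$. The empty intersection $GL_2(\mathbb R)$ is allowed.*

In particular, every type is closed in $GL_2(\mathbb R)$. So both parts of Theorem 3.1 fail for $n=2$.

We use the row completion theorem of Dodig and Stošić [9, Theorem 4.3], in the form given in [1, Theorem 3.5]. We number the homogeneous invariant factors from the largest one down, and continue the list with ones. For integer sequences $c$, $d$ and $a=(a_1,\dots,a_\kappa)$, the relation $c\prec'(d,a)$ means that $d_i\ge c_{i+\kappa}$ for all $i$, that $\sum c_i=\sum d_i+\sum a_i$, and that

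$$\sum_{i\le h_j}c_i-\sum_{i\le h_j-j}d_i\le\sum_{i\le j}a_i,\qquad h_j=\min\{i:d_{i-j+1}<c_i\},\quad1\le j\le\kappa .$$

Here $d_i=+\infty$ before the first term and $d_i=-\infty$ after the last. For empty $d$, this is ordinary majorization.

**Theorem 5.2 (Dodig and Stošić)** *Let $P$ be a nonconstant pencil with homogeneous invariant factors $\varphi_i$, column minimal indices $c$, and row minimal indices $u$. Let $P'$ have the same number of columns, $\kappa+\eta$ more rows, and rank larger by $\kappa$, where $\kappa,\eta\ge0$. Denote its corresponding invariants by $\gamma_i$, $d$ and $v$. Put*

$$\ell_j=\sum_i\deg\mathrm{lcm}(\varphi_i,\gamma_{i+j}),\qquad\ell_j'=\sum_i\deg\mathrm{lcm}(\varphi_{i+j},\gamma_i),$$

$$\Lambda=\sum v_i-\sum u_i+\sum\deg\gamma_i .$$

*Then $P$ can be completed by rows to a pencil strictly equivalent to $P'$ if and only if*

*(i) $\gamma_{i+\kappa}\mid\varphi_i$ and $\varphi_{i+\eta}\mid\gamma_i$ for all $i$;*

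*(ii) $v$ has at least as many positive terms as $u$, and $\ell_0\le\Lambda$;*

*(iii) $c\prec'(d,a)$ and $v\prec'(u,b)$, where $\sum_{i\le j}a_i=\Lambda-\ell_j-j$ for $1\le j\le\kappa$, and $\sum_{i\le j}b_i=\Lambda-\ell_j'$ for $1\le j\le\eta$.* □

**Proof of Theorem 5.1.** Clearly, (b) implies (a). That (c) implies (b) is proven in the Appendix. We show that (a) implies (c) by coalescing eigenvalues, a device also used for orbit closures of pencils [8].

Put $X$ in Kronecker form and delete its zero rows and columns. This does not affect the solvability of (2.1), and it forces $\bar B$ and $\bar C$ to have full row rank. Let $G_S(x)=G(S^Tx)$. Then $S\in\Sigma$ if and only if there is a pencil $Y$ such that, up to strict equivalence, $Y$ is a column completion of $X$ and $G_S$ is a row completion of $Y$. The pencil $G_S$ has the minimal indices of $G$. Its invariant factors arise from those of $G$ by substituting $S^Tx$ for $x$.

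Let $\mathcal P$ and $\mathcal Q$ be the finite sets of primes dividing the invariant factors of $X$ and $G$, respectively. Let

$$\Pi(S)=\{(p,q)\in\mathcal P\times\mathcal Q:S\in H(p,q)\}.$$

We claim that $S\in\Sigma$ and $\Pi(S)\subseteq\Pi(S')$ imply $S'\in\Sigma$.

Let $\tau$ send $q(S^Tx)$ to $q(S'^Tx)$ for $q\in\mathcal Q$, and let it fix all other primes. Extend $\tau$ multiplicatively. Since $\Pi(S)\subseteq\Pi(S')$, it fixes the invariant factors of $X$. It sends those of $G_S$ to those of $G_{S'}$. Moreover, it preserves degrees and divisibility, and it does not increase the degree of a least common multiple.

Let $Y'$ have the minimal indices of $Y$, and the $\tau$-images of its invariant factors. In Theorem 5.2, applying $\tau$ preserves (i) and $\Lambda$, and does not increase any $\ell_j$ or $\ell_j'$. By (i), we have $\ell_\kappa=\sum\deg\varphi_i$ and $\ell_\eta'=\sum\deg\gamma_i$, so these two numbers are unchanged. Hence, (ii) and (iii) are preserved as well.

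We apply this first to $(X^T,Y^T)$ and then to $(Y,G_S)$. Note that $X$ is nonconstant by (U1), and hence so are its completions. It follows that $Y'$ is a column completion of $X$, and that $G_{S'}$ is a row completion of $Y'$. This proves the claim. Therefore,

$$\Sigma=\bigcup_{S\in\Sigma}\ \bigcap_{(p,q)\in\Pi(S)}H(p,q).$$

Only finitely many sets $\Pi(S)$ occur, and (c) follows by distributivity. □

## 6 Discussion

In this paper, we determined all sets of alternatives for the first component matrix in PARALIND under (U1), and under (U1) and (U2) together. For $R_1\ge3$, there is no short list of uniqueness notions that would complete essential and partial uniqueness. What remains is a dichotomy. If the fitted array has mode-2 rank $R_2$, the alternatives are cut out by equations and their negations. One linear dependency among the columns of $B$ already allows arbitrary polynomial inequalities. For $R_1=2$, this distinction disappears.

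Our results concern what can occur. The arrays in our constructions are large, the CONFAC cores have repeated triplets, and $B$ and $C$ are specially chosen. We make no claim about the types of generic solutions. For $R_1=2$, our construction gives PARALIND models, and we have not determined which types occur in CONFAC. Another subject for further study is the smallest core that realizes a given type.

## Appendix: proofs

**Proof of Lemma 3.3.** For $v\in E\otimes W$ and $x\in\mathbb C^n$, let $v[x]$ be the element of the complexification of $W$ obtained by evaluating the first factor at $x$. Then $\mu(v)(x)=v[x](x)$. We complexify spaces without further mention when $x$ is complex.

*Step 1: construction.* Let $d=2N+3$, let $Z$ be the kernel of $\mu:E\otimes P_d\to P_{d+1}$, and let $U=Z^*$. The kernel of $\mu$ on $E\otimes W$ is then $Z\otimes Z^*=\mathrm{End}(Z)$.

Let $\Delta\in\mathrm{End}(Z)$ be the derivation that sends $y_n$ to $y_1$ and the other $y_i$ to zero. Consider

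$$z_*=y_1\otimes y_2y_n^{d-1}-y_2\otimes y_1y_n^{d-1}\in Z .$$

Since $n\ge3$, the derivation acts only on the factors $y_n^{d-1}$. Hence,

$$\Delta^rz_*\ne0\quad\text{for }0\le r\le2N+2. \tag{A.1}$$

For these $r$, the operator $\Delta^r$ is a highest weight vector of weight $(r,0,\dots,0,-r)$ in $\mathrm{End}(Z)$. It generates an irreducible submodule $D_r$, with $D_0=\mathbb R\cdot1$ and $D_r\cong Q_r$ for $r\ge1$. Put

$$\mathcal D=D_0\oplus D_1\oplus\dots\oplus D_{N+1},\qquad\mathcal D_0=D_0\oplus D_{N+1}.$$

The highest weights are distinct. So the only lines in $\mathcal D$ that are stable under the upper triangular matrices are those through $\Delta^0,\dots,\Delta^{N+1}$.

Let $\perp$ refer to the form $\mathrm{tr}(TT')$ on $\mathrm{End}(Z)$. Put $V_0=\mathcal D^\perp$, and let $Q$ be a submodule complementary to $V_0$ in $\mathcal D_0^\perp$. Then $Q\cong(\mathcal D/\mathcal D_0)^*\cong Q_1\oplus\dots\oplus Q_N$. All of this is defined over $\mathbb Q$.

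*Step 2: for every $x\in\mathbb C^n\setminus\{0\}$,*

$$\{v[x]:v\in V_0\}=\{w\in W:w(x)=0\}. \tag{A.2}$$

By equivariance, we may take $x=(0,\dots,0,1)^T$. The map $z\mapsto z[x]$ sends $Z$ onto the forms that vanish at $x$. Indeed, it sends $y_n\otimes y_jf-y_j\otimes y_nf$ to $y_jf$ for $j<n$. Its kernel $Z_x$ contains $z_*$ and is stable under the upper triangular matrices.

It follows that $v\mapsto v[x]$ sends $\mathrm{End}(Z)$ onto the right-hand side of (A.2), with kernel $\mathrm{Hom}(Z,Z_x)$. We must show that $V_0+\mathrm{Hom}(Z,Z_x)=\mathrm{End}(Z)$. The orthogonal complement of this sum is $\{T\in\mathcal D:TZ_x=0\}$. It is stable under the upper triangular matrices. If it were nonzero, it would contain a stable line, and hence some $\Delta^r$ with $r\le N+1$. This contradicts (A.1), so (A.2) holds.

The right-hand sides of (A.2) for two non-proportional $x$ together span $W$. This proves (i).

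*Step 3: if $\kappa\in\mathrm{End}(U)$ maps $V_0$ into $V_0\oplus Q$, then $\kappa$ is scalar.* On $\mathrm{End}(Z)$, the map $\kappa$ acts by $T\mapsto T\kappa^T$. The hypothesis is therefore $\kappa^T\mathcal D_0\subseteq\mathcal D$. The operators with this property form a submodule, which lies in $\mathcal D$ because $1\in\mathcal D_0$. So it is a sum of some of the $D_r$. If it contains $\Delta^r$, then $\Delta^{r+N+1}\in\mathcal D$. By (A.1), this is a nonzero highest weight vector, which forces $r=0$.

*Step 4: proof of (ii).* Let $K_x=\{w\in W\otimes M:w(x)=0\}$. By (A.2), the map $v\mapsto v[x]$ from $V_0\otimes M$ onto $K_x$ has constant rank. We use the vector bundles attached to such a space of matrices, as in Eisenbud and Harris [11]. The $K_x$ form a bundle $\mathcal K$ on complex projective space $\mathbb P^{n-1}$, with an exact sequence

$$0\to\mathcal K\to(W\otimes M)\otimes\mathcal O\to(U\otimes M)\otimes\mathcal O(d)\to0 . \tag{A.3}$$

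Suppose first that $w_0\ne0$. For $v\in V_0\otimes M$, there is an $a(v)\in E$ with

$$(1\otimes h)v-a(v)\otimes w_0\in(V_0\oplus Q)\otimes M .$$

It is unique, and hence linear in $v$, because $\ker\mu$ contains no nonzero tensor $a\otimes w_0$. Applying $\mu$ gives

$$\big(h\,v[x]\big)(x)=\big(x^Ta(v)\big)\,w_0(x).$$

Thus $v[x]=0$ implies $x^Ta(v)=0$ whenever $w_0(x)\ne0$. The kernels of $v\mapsto v[x]$ form a vector bundle, so by continuity this implication holds for all $x\ne0$. Hence, $v[x]\mapsto x^Ta(v)$ defines a section of $\mathcal K^*$.

Since $n\ge3$, we have $H^1(\mathbb P^{n-1},\mathcal O(-d))=0$; see [16, Theorem III.5.1]. By the dual of (A.3), the section comes from a linear form $\varphi$ on $W\otimes M$. That is, $a(v)=(1\otimes\varphi)v$. Taking real parts, we may assume that $\varphi$ is real. Replacing $h$ by $h-w_0\varphi$ reduces the proof to the case $w_0=0$.

In that case, (A.2) gives $hK_x\subseteq K_x$ for all $x$. So $h$ induces an endomorphism of the quotient bundle $(U\otimes M)\otimes\mathcal O(d)$. Its entries are regular functions on $\mathbb P^{n-1}$, and hence are constant. Therefore, $h=1_{P_d}\otimes\kappa$ for some $\kappa\in\mathrm{End}(U\otimes M)$, which is real because $h$ is. With respect to a basis of $M$, each block of $\kappa$ is scalar by Step 3. This gives $h=1_W\otimes k$ and completes the proof. □

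**Proof of Theorem 5.1, (c) implies (b).** Write

$$\Sigma=\bigcap_t\ \bigcup_{r\in J_t}H(p_r,q_r),$$

where $J_1,J_2,\dots$ are consecutive nonempty intervals that partition $\{1,\dots,m\}$. Put

$$\beta=2m^2+2,\qquad\kappa=\beta^m,\qquad\alpha_t=\beta^{2m+3-t}.$$

For $r\in J_t$, define the positive integers $h_r=\beta^r$ and $w_r=\alpha_t/h_r$. Let

$$\varphi_i=\mathrm{lcm}\{p_r^{w_r}:h_r\ge i\},\qquad\gamma_i=\mathrm{lcm}\{q_r^{w_r}:h_r\ge i\}.$$

Both equal $1$ for $i>\kappa$. Let $\gamma_i^S(x)=\gamma_i(S^Tx)$, and let $\ell_j(S)$ and $\ell_j'(S)$ be as in Theorem 5.2 for the $\varphi_i$ and $\gamma_i^S$. Put

$$e_j(S)=\ell_j(S)-\sum\deg\varphi_i,\qquad e_j'(S)=\ell_j'(S)-\sum\deg\gamma_i .$$

For a prime power $p^l$, let $f$ and $f'$ be the numbers of indices $i$ with $p^l\mid\varphi_i$ and $p^l\mid\gamma_i^S$, respectively. This prime power contributes $\deg p\cdot\max(f'-f-j,0)$ to $e_j(S)$, and $\deg p\cdot\max(f-f'-j,0)$ to $e_j'(S)$. Hence, $e_j(S)$ is convex and nonincreasing in $j$, with $e_\kappa(S)=0$. Also, $e_j'(S)$ decreases strictly until it vanishes.

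For $0\le j\le\kappa$, put

$$T_j=\max_{S\in\Sigma}e_j(S)+2(\kappa-j).$$

This sequence is convex and $T_\kappa=0$. So the numbers $c_j=T_{j-1}-T_j-1$, $j=1,\dots,\kappa$, are positive and nonincreasing.

Let $P$ have invariant factors $\varphi_i$, column minimal indices $c_1,\dots,c_\kappa$, and no row minimal indices. It has $\Lambda=\sum\deg\varphi_i+T_0$ columns. Let $P'$ have invariant factors $\gamma_i$, no column minimal indices, and $\eta=\Lambda-\sum\deg\gamma_i$ row minimal indices equal to $1$. We have $\eta\ge e_0'(I_2)\ge0$, because $I_2\in\Sigma$. The sizes and ranks of $P$ and $P'$ are as in Theorem 5.2.

Apply that theorem to $P(x)$ and $P'(S^Tx)$. The inequality $\ell_0\le\Lambda$ and the first majorization together say that

$$e_j(S)\le T_j,\qquad j=0,\dots,\kappa. \tag{A.4}$$

The other conditions follow from (A.4). Indeed, $\gamma_{i+\kappa}^S=1$. Moreover, $\ell_0\le\Lambda$ gives $e_0'(S)\le\eta$, and hence $e_j'(S)\le\eta-j$ for $0\le j\le\eta$. This is the second majorization, and $e'_\eta(S)=0$ is the second divisibility condition. So the completion exists if and only if (A.4) holds.

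Every $S\in\Sigma$ satisfies (A.4). Now let $S\notin\Sigma$, and choose $t$ such that $S\notin H(p_r,q_r)$ for all $r\in J_t$. Let $j=0$ if $t=1$, and otherwise let $j=h_r$ for the last $r$ in $J_{t-1}$. We have

$$e_j(S)=\sum_{i>j}\deg\gamma_i-o(S),\qquad o(S)=\sum_i\deg\gcd(\varphi_i,\gamma_{i+j}^S).$$

Any $S'\in\Sigma$ lies in $H(p_r,q_r)$ for some $r\in J_t$. Therefore,

$$o(S')\ge(h_r-j)w_r\ge\alpha_t(1-1/\beta).$$

On the other hand, $o(S)$ is at most the sum of $2\min(h_r,h_{r'})\min(w_r,w_{r'})$ over all pairs $(r,r')$ with $S\in H(p_r,q_{r'})$ and $h_{r'}>j$. In such a pair, $r'$ lies in $J_t$ or in a later interval.

- If $r=r'$, the interval is a later one, so $h_rw_r\le\alpha_t/\beta$.
- If $r\ne r'$, let $r''=\max(r,r')$. The product of the two minima is at most $h_{r''}w_{r''}/\beta\le\alpha_t/\beta$.

Hence, $o(S)\le2m^2\alpha_t/\beta$. For every $S'\in\Sigma$, it follows that

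$$e_j(S)-e_j(S')\ge\alpha_t/\beta\ge\beta^{m+2}>2\kappa .$$

So $e_j(S)>T_j$, and (A.4) fails. We have shown that (A.4) defines exactly $\Sigma$.

Finally, take $G=P'^T$ and $X=P^T$. Since $I_2\in\Sigma$, we have $X(x)=BG(x)C^T$ for some $B$ and $C$. The pencil $P$ has a positive minimal index and no zero minimal index. This gives (U1) and (U2). It also forces $\bar B$ in (2.1) to be nonsingular and $\bar C$ to have full row rank. So (2.1) is the completion problem above, and the type is $\Sigma$. The core has full rank in each mode, so any decomposition of it into outer products gives constraint matrices of full row rank. This completes the proof. □
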